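# Sharp limits of $M$-matrix tests for the modulus-based matrix splitting iteration method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far $M$-matrix conditions can improve the convergence theorems of the modulus-based matrix splitting iteration method, for complementarity problems with a diagonal nonlinear term of bounded nonnegative slope. We give one sufficient condition and prove a converse. Consider a finite list of $M$-matrix tests whose diagonal entries are computed row by row and whose off-diagonal entries are those of the known $H$-splitting theorems. The list guarantees convergence if and only if a geometric mean of its tests implies our condition. Otherwise some nonsymmetric problem passes every test and has an attracting cycle. For the Jacobi and Gauss–Seidel splittings this gives a sharp logarithmic relation between two spectral radii. An explicit example of order 28 has an attracting cycle although all its linearizations are stable.

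**Keywords** Nonlinear complementarity problem · Modulus-based matrix splitting iteration method · $H$-matrix · Attracting cycle

**Mathematics Subject Classification** 65F10 · 90C33

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, we study the nonlinear complementarity problem

$$f(z)=Az+q+\varphi(z)\ge0,\qquad z\ge0,\qquad z^Tf(z)=0. \tag{1}$$

Throughout, $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^T$ is differentiable, $0\le\varphi_i'\le\psi_i$, and $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_n)$. The case $\varphi=0$ is the linear complementarity problem.

The modulus-based matrix splitting iteration method uses a splitting $A=M-N$ and a positive diagonal matrix $\Omega$. Bai [1] introduced it for the linear problem, and it was carried over to (1) in [2,3]. Its convergence conditions for $H_+$-matrices have been weakened repeatedly; see [4–7] and the survey [8].

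For (1), Zheng [6] assumes that $A$ is an $H_+$-matrix and that $(\langle M\rangle-|N|)v>0$ for some vector $v>0$. He proves convergence if $\Omega\ge D_M+\Psi$, or $\Omega\ge D_A+\Psi$, or

$$\Big[\tfrac12\big(|A|-\langle M\rangle+|N|\big)+\Psi\Big]v<\Omega v\le\Big(D_A+\min_i\psi_i\,I\Big)v. \tag{2}$$

Two restrictions in (2) look like products of the proof: $\Omega$ is bounded from above, and $v$ is the same vector as in the hypothesis on the splitting. Without them, one would be left with two independent $M$-matrix conditions. For the Jacobi splitting these read

$$\rho_0:=\rho\big(D_A^{-1}|B_A|\big)<1,\qquad \rho_1:=\rho\big((\Omega-\Psi)^{-1}|B_A|\big)<1, \tag{3}$$

with $\Omega-\Psi$ positive diagonal. They make every linearization of the iteration stable (Theorem 3.3).

In this paper we show that either restriction in (2) can be removed, but not both. This follows from a classification of convergence criteria.

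- Theorem 3.1 gives one $M$-matrix condition that implies convergence. It contains the three conditions of [6].
- Theorem 3.2, the main result, shows that no finite list of $M$-matrix tests of the form defined in Sect. 3 can improve on it.
- Corollary 1 treats the Jacobi and Gauss–Seidel splittings. For example, if $T>1$ and $T^{-1}D_A\le\Omega-\Psi\le TD_A$, then (3) and $\rho_0\rho_1<1/T$ imply convergence, and $1/T$ cannot be increased.

Exact convergence domains over $H$-matrices are classical for linear systems [9], where eigenvalues decide the question. Our lower bound needs a nonlinear mechanism. Cycles that coexist with stable linearizations are known in control theory as counterexamples to the discrete-time Kalman conjecture [10,11]. In those constructions the nonlinearity can be designed. Here the orbit must be produced by the absolute value in the method, with prescribed diagonal data and at the exact threshold. The proof of Theorem 3.1 is a small-gain argument in the sense of [12].

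Section 2 fixes the notation and recalls three lemmas. The theorems are proved in Sect. 3, an explicit example is given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

Inequalities, absolute values, minima and maxima of matrices are taken entrywise. We write $A=D_A-L_A-U_A=D_A-B_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|B_A|$.

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. We call $A$ an $H$-matrix if $\langle A\rangle$ is an $M$-matrix, and an $H_+$-matrix if its diagonal is also positive. The splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix.

**Lemma 1** [13] *Let $W$ be a positive diagonal matrix and $R\ge0$. Then $W-R$ is an $M$-matrix if and only if $\rho(W^{-1}R)<1$, and if and only if $(W-R)v>0$ for some $v>0$. A $Z$-matrix that dominates an $M$-matrix is an $M$-matrix. Every $H$-matrix is nonsingular.*

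The next lemma is a form of Kingman's theorem [14].

**Lemma 2** *Let $R\ge0$, let $W_1,\dots,W_J$ be positive diagonal matrices, and let $\theta_j\ge0$ with $\sum_j\theta_j=1$. If every $W_j-R$ is an $M$-matrix, then so is $\prod_jW_j^{\theta_j}-R$.*

*Proof* Take $v_j>0$ with $Rv_j<W_jv_j$, and put $v=\prod_jv_j^{\theta_j}$ entrywise. Hölder's inequality gives $Rv\le\prod_j(Rv_j)^{\theta_j}<\big(\prod_jW_j^{\theta_j}\big)v$. □

**Lemma 3** (Dirichlet) *Let $\xi_1,\dots,\xi_K$ be complex numbers of modulus one, and let $\varepsilon>0$. Then $\max_i|\xi_i^k-1|<\varepsilon$ for infinitely many positive integers $k$.*

## 3 Sharp convergence theorems

**Method 1** [2,3] *Let $A=M-N$, $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)$ with $\omega_i>0$, and $h>0$. Starting from $x^{(0)}$, put $z^{(t)}=(|x^{(t)}|+x^{(t)})/h$ and solve*

$$(\Omega+M)x^{(t+1)}=Nx^{(t)}+(\Omega-A)|x^{(t)}|-h\big[q+\varphi(z^{(t)})\big],\qquad t=0,1,\dots$$

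The choices $M=D_A$, $M=D_A-L_A$ and $M=D_A/\alpha-L_A$ give the MJ, MGS and MSOR methods.

We call the data $(A,M,\Omega,\Psi)$ *convergent* if $z^{(t)}$ tends to a solution of (1) for every $q$, $\varphi$ and $x^{(0)}$. A *cycle* is a periodic sequence $x^{(t)}$ of Method 1 for which $z^{(t)}$ is not constant. It is *attracting* if the iterates approach it from all initial vectors in a neighbourhood of $x^{(0)}$.

Put $y(t)=2x^{(t)}/h$, so that $z=\max\{y,0\}$, and let $p=z-y$. Let $E$ be the shift $(Ey)(t)=y(t+1)$, let $\Delta=(E-1)/2$, and put $c_i=\omega_i+m_{ii}$. Row $i$ of Method 1 is equivalent to

$$c_i\Delta y_i+a_{ii}z_i+\varphi_i(z_i)-\omega_ip_i+q_i=u_i,\qquad u_i:=-\sum_{j\ne i}\big(m_{ij}\Delta y_j+a_{ij}z_j\big). \tag{4}$$

We call $u_i$ the *input* of row $i$. A constant sequence satisfies (4) exactly when $f(z)=\Omega p$. Thus fixed points correspond bijectively to solutions of (1).

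The *type* of row $i$ is $s_i=(a_{ii},m_{ii},\omega_i,\psi_i)$. For a type $s=(a,m,\omega,\psi)$ with $\omega>0$ and $\psi\ge0$, define

$$c=\omega+m,\qquad b=c-a-\psi,\qquad w_*(s)=\min\{a,m,b\}.$$

The type is *admissible* if $w_*(s)>0$. Finally, put

$$W=\mathrm{diag}\big(w_*(s_i)\big)=\min\{D_A,\ D_M,\ \Omega+D_N-\Psi\},$$

$$R=(r_{ij})=\max\{|B_A|,|B_M|,|B_N|\}=\tfrac12\big(|B_A|+|B_M|+|B_N|\big).$$

The last equality holds because $a_{ij}=m_{ij}-n_{ij}$. For MJ, MGS and MSOR we have $R=|B_A|$.

**Theorem 3.1** *If $W-R$ is an $M$-matrix, then (1) has a unique solution, and Method 1 converges to it $R$-linearly from every initial vector.*

*Proof* Since $\langle\Omega+M\rangle\ge W-R$, the method is well defined. Let $d=y-\tilde y$ be the difference of two sequences satisfying (4), and let $\xi$ be the difference of their inputs.

Fix a row, drop its index, and write $w=w_*(s)$. At each time there are $\sigma\in[0,1]$ and $a'\in[a,a+\psi]$ such that

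$$z-\tilde z=\sigma d,\qquad c\Delta d+gd=\xi,\qquad g=\sigma a'+(1-\sigma)\omega .$$

Put $\mu=\min\{g,c-g\}\ge\min\{\omega,w\}>0$. Then

$$|d(t+1)|\le\Big(1-\frac{2\mu}{c}\Big)|d(t)|+\frac2c|\xi(t)|.$$

Summing over $0\le t\le T$ gives

$$\sum_t\mu|d|\le V:=\sum_t|\xi|+\frac c2|d(0)|. \tag{5}$$

We claim that

$$w\sigma\le\mu,\qquad wg\le(c-w)\mu,\qquad w|c\sigma-g|\le(c-w)\mu. \tag{6}$$

For fixed $a'$, the left sides are convex in $\sigma$ and $\mu$ is concave. It therefore suffices to check $\sigma=0$ and $\sigma=1$. The first inequality is then immediate. Since $2w\le a+b\le c$, we have

$$wx\le(c-w)\min\{x,c-x\}\qquad\text{whenever } 0<x\le c-w.$$

Taking $x=\omega$, $x=a'$ and $x=c-a'$ proves the other two.

Now $\Delta d=(\xi-gd)/c$. By (6), we have $w|\sigma d|\le\mu|d|$, and both $w|\Delta d|$ and $w|\Delta d+\sigma d|$ are at most

$$\frac wc|\xi|+\Big(1-\frac wc\Big)\mu|d|.$$

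By (5), each of the sums $\sum_t|\sigma d|$, $\sum_t|\Delta d|$ and $\sum_t|\Delta d+\sigma d|$ is at most $V/w$.

Restore the indices. The point $(m_{ij},a_{ij})$ lies in $r_{ij}$ times the hexagon with vertices $\pm(0,1)$, $\pm(1,0)$ and $\pm(1,1)$. Hence

$$\sum_t|m_{ij}\Delta d_j+a_{ij}\sigma_jd_j|\le r_{ij}V_j/w_*(s_j).$$

The vector $V=(V_i)$ thus satisfies

$$V\le RW^{-1}V+\tfrac12(\Omega+D_M)|d(0)|.$$

Since $\rho(RW^{-1})<1$, this bounds $V$ independently of $T$. By (5), there is a constant $C>1$, depending only on the data, with

$$\sum_{t\ge0}\|d(t)\|_1\le C\|d(0)\|_1. \tag{7}$$

Taking $\tilde y=Ey$ shows that $y(t)$ converges, necessarily to a fixed point. Taking two constant sequences shows that the fixed point is unique. Finally, let $\tilde y$ be the fixed point and apply (7) from time $t$ on. The tails of the series then decrease at least by the factor $1-1/C$ at each step. □

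*Remark 1* Under the assumptions of [6], we have $m_{ii}>0$ and

$$\min\{D_A,D_M\}-R\ge\langle M\rangle-|N|.$$

If $\Omega\ge D_A+\Psi$ or $\Omega\ge D_M+\Psi$, the same inequality holds with $W$ in place of $\min\{D_A,D_M\}$. The left inequality in (2) reads

$$\big(\Omega-\Psi+\min\{D_N,0\}-R\big)v>0.$$

In each case $(W-R)v>0$. So Theorem 3.1 contains the results of [6], and the upper bound in (2) can be dropped.

If the upper bound is kept instead, then $\Omega-\Psi+\min\{D_N,0\}\le W$. In that case $v$ may be any positive vector.

We now define the criteria with which Theorem 3.1 is compared. Let $S$ be a nonempty set of admissible types. A *test* on $S$ is a pair of functions

$$w:S\to(0,\infty),\qquad \nu:\mathbf R^2\to[0,\infty),\qquad \text{with }\ \nu(x,0)\le|x|,\quad\nu(0,x)\le|x|.$$

Data with row types in $S$ *pass* the test if the matrix with diagonal entries $w(s_i)$ and off-diagonal entries $-\nu(m_{ij},n_{ij})$ is an $M$-matrix. The test is *standard* if $\nu(x,x')=\max\{|x|,|x'|,|x-x'|\}$, so that the off-diagonal part is $-R$.

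For example, being an $H_+$-matrix and being an $H$-splitting are tests. The solvability of the left inequality in (2) is a standard test. Conditions on single rows, such as $\Omega\ge D_A+\Psi$, are expressed by the choice of $S$.

**Theorem 3.2** *Let $(w_j,\nu_j)$, $j=1,\dots,J$, be tests on a nonempty set $S$ of admissible types. Consider the condition that there exist $\theta_j\ge0$ with $\sum_j\theta_j=1$ and*

$$\prod_{j=1}^Jw_j(s)^{\theta_j}\le w_*(s)\qquad\text{for all }s\in S. \tag{8}$$

(I) *Suppose that (8) holds and the tests are standard. Then all data with types in $S$ that pass the tests satisfy the hypothesis of Theorem 3.1.*

(II) *Suppose that (8) fails. Then there are data with types in $S$ that pass all the tests, a vector $q$ and a linear $\varphi$, for which Method 1 has an attracting cycle.*

*In* (II) *one can take $M=D_M-L_A$. If $m\ge\min\{a,b\}$ on $S$, one can instead take $M=D_M$. If the cycle is not required to be attracting, $A$ can also be taken to be a $Z$-matrix.*

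Part (I) follows from Lemmas 1 and 2. For part (II) we build a ring of rows around which a pulse travels. A long chain of equal rows amplifies one frequency of the pulse by almost $1/w_*(s)$ per row. One further row turns the result back into a pulse, at a loss independent of the length of the chain. Different chains can therefore amplify different frequencies, which is impossible in a linear iteration.

Let $P\ge3$ be odd. All sequences in the next two lemmas are $P$-periodic, and $\delta_\tau$ denotes the indicator of $t\equiv\tau\pmod P$. Fix an admissible type. For $0<g<c$, put

$$L_g(\lambda)=\frac c2(\lambda-1)+g,\qquad\text{so that}\qquad |L_g(\mathrm e^{\mathrm i\theta})|^2=g^2\cos^2\frac\theta2+(c-g)^2\sin^2\frac\theta2. \tag{9}$$

In particular, $L_g(E)$ is invertible. A *link* of weight $\gamma$ from row $j$ to row $i$ is an entry $a_{ij}=-\gamma$, of one of two sorts.

- An *explicit* link has $m_{ij}=0$. It contributes $\gamma z_j$ to $u_i$.
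- An *implicit* link has $m_{ij}=-\gamma$. It contributes $\gamma(\Delta y_j+z_j)$ to $u_i$.

We use three kinds of rows.

| Kind | Allowed if | Sign of $y$ | $\varphi(z)$ | Outgoing link | $F(\lambda)$ | $\zeta$ | $\bar w$ |
|---|---|---|---|---|---|---|---|
| (a) | $a\le b$ | $+$ | $0$ | explicit | $1/L_a(\lambda)$ | $\mathrm e^{2\pi\mathrm i/P}$ | $a$ |
| (b) | $b<a$ | $+$ | $\psi z$ | explicit | $1/L_{a+\psi}(\lambda)$ | $-\mathrm e^{-\pi\mathrm i/P}$ | $b$ |
| (c) | always | $-$ | $0$ | implicit | $(\lambda-1)/(2L_\omega(\lambda))$ | $-\mathrm e^{-\pi\mathrm i/P}$ | $m$ |

While $y$ has the indicated sign, (4) reads $L_g(E)y+q=u$, with $g=a$, $a+\psi$ and $\omega$ respectively. For any periodic input $u$, we can choose the constant $q$ so that the periodic solution of this equation has that sign strictly. A link of weight one then passes on $F(E)u$ plus a constant. By (9),

$$|F(\zeta)|\to1/\bar w\qquad\text{as }P\to\infty. \tag{10}$$

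**Lemma 4** *Fix an admissible type and an allowed kind, and put $f_k=L_\omega(E)^{-1}F(E)^k\delta_0$. For every sufficiently large odd $P$ there are $\varepsilon,C_1>0$ with the following property. If $k$ is sufficiently large and*

$$\big|(F(\zeta)/|F(\zeta)|)^k-1\big|<\varepsilon, \tag{11}$$

*then there is $\tau$ such that $f_k(\tau)-f_k(t)\ge C_1|F(\zeta)|^k$ for all $t\not\equiv\tau$.*

*Proof* Write $L_\omega(\lambda)=\frac c2(\lambda+\kappa)$, where $\kappa=(\omega-m)/c\in(-1,1)$.

First consider kind (a) with $c=2a$. Then $F(\lambda)=1/(a\lambda)$, so $f_k$ is a shift of $a^{-k}f_0$. For $1\le t\le P$, the value $f_0(t)$ is a fixed positive multiple of $(-\kappa)^{t-1}$. This is largest only at $t=1$, and the assertion follows.

In all other cases, (9) shows that $|F(\mathrm e^{\mathrm i\theta})|$ is strictly monotone on $[0,\pi]$. It decreases for kind (a) and increases for kinds (b) and (c). Among the $P$-th roots of unity other than $1$, it is therefore largest exactly at $\zeta$ and $\bar\zeta$. Hence, as $k\to\infty$,

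$$f_k(t)=\frac1P\sum_{\lambda^P=1}\frac{\lambda^tF(\lambda)^k}{L_\omega(\lambda)}
=\frac{F(1)^k}{P\omega}+\frac2P|F(\zeta)|^k\left(\mathrm{Re}\,\frac{\zeta^t\,(F(\zeta)/|F(\zeta)|)^k}{L_\omega(\zeta)}+o(1)\right).$$

The first term does not depend on $t$. It suffices to show that $\mathrm{Re}(\zeta^t/L_\omega(\zeta))$ has a unique maximizer modulo $P$.

Since $\zeta$ is a primitive $P$-th root of unity, the points $\zeta^t/L_\omega(\zeta)$ form a regular polygon centred at $0$. Two vertices share the largest real part only if their arguments are $\pm\pi/P$. This requires $(1+\kappa\bar\zeta)^P$ to be a negative real number, which is impossible if $\kappa=0$.

Let $\kappa\ne0$. The function $\chi_\kappa(\theta)=\theta^{-1}\arg(1+\kappa\mathrm e^{\mathrm i\theta})$ is real analytic on $\mathbf R$. It is not constant, because $\chi_\kappa(0)=\kappa/(1+\kappa)$ and $\chi_\kappa(\pi)=0$. Thus $\chi_{\pm\kappa}(\theta)\notin\frac12\mathbf Z$ for all small $\theta>0$.

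An argument of $(1+\kappa\bar\zeta)^P$ is $-2\pi\chi_\kappa(2\pi/P)$ for kind (a), and $\pi\chi_{-\kappa}(\pi/P)$ for kinds (b) and (c). For large $P$, neither is an odd multiple of $\pi$. □

A *block* consists of $k$ rows of one type and kind, followed by one more row of the same type, called the *gate*. Consecutive rows are joined by links of weight one, of the sort given in the table. The gate has $\varphi=0$.

**Lemma 5** *Let $P$ and $k$ be as in Lemma 4, and give the first row of the block the input $\delta_0$. There is $C_2>0$, independent of $k$, with the following property. For each $\eta\in(0,C_2|F(\zeta)|^k]$, the entries of $q$ can be chosen so that the equations (4) of the block have a periodic solution without zero terms, with $z=\eta\delta_\tau$ at the gate. The first $k$ rows and $\tau$ do not depend on $\eta$.*

*Proof* Choose $q$ in the first $k$ rows successively, so that they have the signs in the table. The input of the gate is then $F(E)^k\delta_0$ plus a constant. Since $p=z-y$, the gate equation is

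$$L_\omega(E)y+(a-\omega)z+q=u.$$

Put $G=(\omega-a)L_\omega(E)^{-1}\delta_\tau$ and $\Lambda=1+\max G-\min G$. The number $\Lambda$ depends on neither $k$ nor $\tau$. Let $C_2=C_1/(2\Lambda)$, and define $y=f_k+\eta G+\text{const}$, with the constant chosen so that $y(\tau)=\eta$. For $t\not\equiv\tau$,

$$y(t)\le\eta\Lambda-C_1|F(\zeta)|^k<0.$$

Hence $z=\eta\delta_\tau$, and $L_\omega(E)y+(a-\omega)z$ equals $F(E)^k\delta_0$ plus a constant. A suitable $q$ now satisfies the gate equation. □

*Proof of Theorem 3.2* (II)

**Step 1: choice of types.** Each $s\in S$ defines, through (8), a closed subset of the simplex of vectors $\theta$. These sets have empty intersection. By compactness, so do those belonging to some finite set $S_0\subset S$. Therefore

$$\min_\theta\max_{s\in S_0}\sum_j\theta_j\ln\frac{w_j(s)}{w_*(s)}>0.$$

By von Neumann's minimax theorem, there is a probability vector $(\pi_s)_{s\in S_0}$ such that $\sum_s\pi_s\ln(w_j(s)/w_*(s))>0$ for every $j$. We may take it rational. Clearing denominators gives a list $s_1,\dots,s_K$ of types, with repetitions, such that

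$$\prod_iw_*(s_i)<\prod_iw_j(s_i)\qquad\text{for all }j.$$

Assign to $s_i$ an allowed kind with $\bar w_i=w_*(s_i)$. If $m\ge\min\{a,b\}$ on $S$, kind (c) can be avoided, and this will give $M=D_M$. To obtain $M=D_M-L_A$ instead, repeat the list sufficiently often and append one entry of kind (c). In either case, with $K$ the length of the final list, there is $r>0$ such that

$$\prod_{i=1}^K\bar w_i<r^K<\min_j\prod_{i=1}^Kw_j(s_i). \tag{12}$$

**Step 2: the cycle.** By (10), we can fix an odd $P$ so large that Lemma 4 applies to each entry of the list and

$$\prod_i|F_i(\zeta_i)|^{-1}<r^K. \tag{13}$$

By Lemma 3, there are arbitrarily large $k$ satisfying (11) for all $i$. For such a $k$, Lemma 5 provides a block which turns the input $\delta_\tau$ into $\eta_i\delta_{\tau+\tau_i}$, for any $\tau$. Here $\eta_i=C_{2,i}|F_i(\zeta_i)|^k$.

Place the blocks $1,\dots,K$ in order, repeat this sequence $P$ times, and close it into a ring of $n=PK(k+1)$ rows. Join each gate of a block $i$ to the first row of the next block by an explicit link of weight $1/\eta_i$. After one circuit the pulse has been shifted by $P\sum_i\tau_i\equiv0\pmod P$. The periodic solutions of the blocks therefore fit together and satisfy all the equations (4).

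The implicit links contain no closed path, so $\Omega+M$ is a permuted triangular matrix with positive diagonal. Hence this solution is generated by Method 1. It is a cycle, because $z$ is not constant at the gates. The matrix $A$ is a $Z$-matrix.

**Step 3: the tests.** The product of all link weights is $\Gamma=\prod_i\eta_i^{-P}$. By (13), we can choose $k$ so large that $4\Gamma<r^n$.

Let $W_j$ be the diagonal part of the $j$-th test matrix. By (12), $\det W_j>r^n$. Since the graph of $B_A$ is a single ring,

$$\rho(W_j^{-1}|B_A|)^n=\Gamma/\det W_j<1.$$

At each off-diagonal position, $M$ or $N$ has a zero entry. The test matrix therefore dominates $W_j-|B_A|$, and it is an $M$-matrix by Lemma 1.

**Step 4: attraction.** Choose one gate, with $z=\eta\delta_\tau$, and add a copy of it with the same incoming link. By Lemma 5, choose $q$ in the copy so that its $z$ equals $\frac\eta2\delta_\tau$. Join the gate and the copy to the next row by explicit links of weights $2/\eta$ and $-2/\eta$. That row still receives $\delta_\tau$, so the cycle remains.

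The graph of $|B_A|$ now has two intersecting rings of length $n$, each with weight product $2\Gamma$. This multiplies $\rho(W_j^{-1}|B_A|)^n$ by four, so the tests are still passed.

No component of the cycle ever vanishes, and $\varphi$ is linear. Hence the $P$-step map is affine near the cycle. Its linear part is given by

$$d_i(t+1)=\Big(1-\frac{2g_i(t)}{c_i}\Big)d_i(t)+\frac2{c_i}\xi_i(t),\qquad g_i(t)\in\{a_{ii},\,a_{ii}+\psi_i,\,\omega_i\},$$

where $\xi_i$ is the perturbation of the input. All the multipliers $1-2g_i(t)/c_i$ have modulus less than one.

The gate and its copy have the same $g(t)$ and the same $\xi(t)$. The difference of their perturbations therefore tends to zero. The perturbation of the input of the next row is $\frac2\eta\delta_\tau(t)$ times this difference, so the perturbation of that row tends to zero too. Continuing row by row around the ring, we get $d(t)\to0$ for every $d(0)$. The linear part thus has spectral radius less than one, and the cycle is attracting.

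**Step 5: the form of $M$.** If kind (c) is absent, all links are explicit and $M=D_M$.

Otherwise both sorts of links occur. Reversing the explicit links turns the ring into an acyclic directed graph. Number the rows in a topological order of this graph, placing the copy next to its gate. The implicit links are then exactly the nonzero entries of $A$ below the diagonal, so $M=D_M-L_A$. Renumbering affects neither the tests nor the cycle. □

For MJ and MGS we have $m=a$ and $w_*=\min\{a,\omega-\psi\}$. Theorem 3.2 then takes an explicit form.

**Corollary 1** *Let $0<\underline\omega<1<\overline\omega$ and $r_0,r_1\in(0,1]$. For either the MJ or the MGS method, consider all data with positive diagonal $D_A$ and*

$$\underline\omega D_A\le\Omega-\Psi\le\overline\omega D_A,\qquad\rho_0<r_0,\qquad\rho_1<r_1.$$

*All these data are convergent if and only if*

$$\frac{\ln(1/r_0)}{\ln(1/\underline\omega)}+\frac{\ln(1/r_1)}{\ln\overline\omega}\ge1. \tag{14}$$

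*If (14) fails, attracting cycles occur with $\Omega=I$ and $\varphi=0$. They also occur with $D_A=I$, $\Omega=\overline\omega I$ and linear $\varphi$.*

*Proof* Apply Theorem 3.2 to the standard tests with diagonals $r_0a$ and $r_1(\omega-\psi)$. Condition (8) asks for $\theta\in[0,1]$ such that

$$r_0^{1-\theta}(r_1x)^\theta\le\min\{1,x\}\qquad\text{for all }x=(\omega-\psi)/a\in[\underline\omega,\overline\omega].$$

Put $X_i=\ln(1/r_i)$, $l_0=\ln(1/\underline\omega)$ and $l_1=\ln\overline\omega$. The inequality is most restrictive at the endpoints, where it becomes

$$(1-\theta)X_0+\theta X_1\ge\max\{(1-\theta)l_0,\ \theta l_1\}.$$

The left side is at most $X_0/l_0+X_1/l_1$ times the right side, with equality when $\theta=l_0/(l_0+l_1)$. Hence (8) is equivalent to (14).

The same computation applies to the smaller sets of types $\{(1/x,1/x,1,0)\}$ and $\{(1,1,\overline\omega,\overline\omega-x)\}$, with $x\in[\underline\omega,\overline\omega]$. This proves the last two assertions. □

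*Remark 2* Taking $r_0=r_1=1$ shows that the two restrictions in (2) cannot both be removed, however close $\underline\omega$ and $\overline\omega$ are to $1$. Taking $\overline\omega=1/\underline\omega$ large shows that attracting cycles occur with $\rho_0$ and $\rho_1$ both arbitrarily small.

For MJ, these cycles cannot be detected from the eigenvalues of the Jacobians of the iteration map. Every such Jacobian has the form in the next theorem.

**Theorem 3.3** *Let $D_A$ and $\Omega-\Psi$ be positive diagonal matrices, and assume (3). Then, for all diagonal matrices $0\le\Sigma\le I$ and $0\le\Phi\le\Psi$, the matrix*

$$I-2(\Omega+D_A)^{-1}\big[(A+\Phi)\Sigma+\Omega(I-\Sigma)\big]$$

*has spectral radius less than one.*

*Proof* Suppose that $\lambda$ is an eigenvalue with $|\lambda|\ge1$. Then $Q-B_A\Sigma$ is singular, where

$$Q=\mathrm{diag}\big(L_{g_i}(\lambda)\big),\qquad g_i=\sigma_i(a_{ii}+\Phi_{ii})+(1-\sigma_i)\omega_i .$$

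Both $g_i$ and $c_i-g_i$ are positive. Moreover $g_i\ge\sigma_ia_{ii}$ and $c_i-g_i\ge\sigma_i(\omega_i-\psi_i)$.

Put $X=|\lambda+1|^2/4$, $Y=|\lambda-1|^2/4$ and $\theta=Y/(X+Y)$. Since $X+Y\ge1$,

$$|L_g(\lambda)|^2=g^2X+(c-g)^2Y+\tfrac12g(c-g)(|\lambda|^2-1)\ge g^{2(1-\theta)}(c-g)^{2\theta}.$$

Thus $Q$ is nonsingular, and

$$|B_A\Sigma Q^{-1}|\le|B_A|\big[D_A^{1-\theta}(\Omega-\Psi)^\theta\big]^{-1}.$$

By Lemma 2, the right side has spectral radius less than one. This contradicts the singularity of $Q-B_A\Sigma$. □

## 4 Numerical example

The following instance of the construction is small enough to be verified by hand.

*Example 1* Let $n=28$, $\varphi=0$, $\Psi=0$, $h=2$ and $M=D_A=I$. Put $l=1/\sqrt3$ and

$$\omega_i=2+\sqrt3\ \ (1\le i\le10),\qquad\omega_i=2-\sqrt3\ \ (12\le i\le21),\qquad\omega_i=1\ \text{ otherwise}.$$

Let $\eta_1=3.9(1-l)^{10}$ and $\eta_2=18(1+l)^{10}$. The only nonzero off-diagonal entries of $A$ are $a_{i,i-1}$, with indices taken modulo 28. They equal $-1$, except that

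$$a_{12,11}=-1/\eta_1,\qquad a_{23,22}=1/\eta_2,\qquad a_{24,23}=10/9.$$

Let $\phi$ be the 12-periodic sequence $(E-l)^{-10}\delta_0$. The nonzero entries of $q$ are

$$q_1=1,\qquad q_{11}=(1-l)^{10}(\phi(8)-3.9),\qquad q_{12}=-10^6,$$

$$q_{22}=10^6+(1+l)^{10}(\phi(8)-18),\qquad q_{23}=-0.9,\qquad q_{24}=-2.$$

Since $\prod_i\omega_i=1$ and $1-l^2=2/3$,

$$\rho_0^{28}=\rho_1^{28}=\frac{10/9}{70.2\,(2/3)^{10}}<0.92.$$

So $A$ is an $H_+$-matrix, the splitting is an $H$-splitting, and the left inequality in (2) holds for some $v>0$. By Theorem 3.3, all linearizations are stable.

We first estimate $\phi$. It is positive, because $(E-l)^{-1}=\sum_{j\ge0}l^jE^{-j-1}$. Put $\lambda_j=\mathrm e^{\pi\mathrm ij/6}$. Then $\lambda_1-l=l\lambda_1^2$. For $j=2,\dots,6$, the numbers $|\lambda_j-l|^{-10}$ are less than $4.06$, $0.24$, $0.04$, $0.015$ and $0.011$, respectively. The Fourier expansion therefore gives

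$$\Big|\phi(t)-\bar\phi-40.5\cos\frac{\pi(t-8)}6\Big|<0.73,$$

where $\bar\phi=(1-l)^{-10}/12>0$ is the mean of $\phi$. It follows that

$$\phi(8)-\phi(t)>3.9,\qquad\phi(8)-(-1)^t\phi(t)>18\qquad(t\not\equiv8). \tag{15}$$

In the second inequality, the estimate gives a gap larger than $18.7$ for even $t$. For odd $t$ we use $\phi>0$ and $\phi(8)>39$.

With $\kappa_i=(\omega_i-1)/(\omega_i+1)\in\{l,-l,0\}$, the method reads

$$y_i(t+1)=\kappa_i|y_i(t)|-(1-\kappa_i)\big(a_{i,i-1}z_{i-1}(t)+q_i\big).$$

Table 1 gives a 12-periodic solution. In rows 11 and 22 we use (15) and the identity $(E+l)^{-10}\delta_0=(-1)^t\phi$. Rows 12 to 21 are positive because $(2+\sqrt3)^{10}<10^6$.

**Table 1** The cycle of Example 1

| Row $i$ | $y_i$ | $z_i$ |
|---|---|---|
| $1,\dots,10$ | $(1-l)^i(E-l)^{-i}\delta_0$ | $y_i$ |
| $11$ | $(1-l)^{10}\big(\phi(t-1)-\phi(8)+3.9\big)$ | $\eta_1\delta_9$ |
| $12,\dots,21$ | $10^6+(1+l)^{i-11}(E+l)^{11-i}\delta_9$ | $y_i$ |
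| $22$ | $(1+l)^{10}\big((-1)^t\phi(t-10)-\phi(8)+18\big)$ | $\eta_2\delta_6$ |
| $23$ | $0.9-\delta_7$ | $0.9(1-\delta_7)$ |
| $24,\dots,28$ | $1+\delta_{i-16}$ | $y_i$ |

We have $\kappa_{22}=\kappa_{23}=0$. After the first step, a small perturbation changes $z_{22}$ only at times $t\equiv6$. It therefore changes $y_{23}$ only at times $t\equiv7$, when $y_{23}<0$. So $z_{23}$ is unaffected, and the perturbations of the other rows decay one after another. The cycle is attracting, and MJ fails to converge on an open set of initial vectors.

## 5 Conclusion

Theorem 3.1 gives convergence of the modulus-based matrix splitting iteration method whenever $W-R$ is an $M$-matrix. By Theorem 3.2, every valid criterion made of finitely many standard tests on admissible types is a consequence of it. The obstruction is a nonlinear cycle, which for the Jacobi splitting can coexist with stability of all linearizations.

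The lower bound is a worst-case statement over all dimensions, and its examples are nonsymmetric. It does not exclude better criteria that use symmetry, signs, a fixed dimension or a particular ordering. In particular, we leave open whether (3) alone implies global convergence for symmetric matrices.
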